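# How Much Remaining Data Does Unlearning Need? An Exact Law from Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate unlearning tries to reproduce a retrained model while revisiting only part of the remaining data. In overparameterized linear regression, naive fine-tuning is known to fail and masking is known to help, but the best achievable accuracy has been unknown. We determine it, with its exact constant, for Gaussian features of arbitrary covariance. Suppose the minimum-norm interpolator amplifies label noise by a bounded factor $V$, a small random set is deleted, and the unlearner reads a fraction $\tau$ of the remaining data. Then the largest share of the squared gap to the retrained model that it can remove is asymptotically $1/(1+(1-\tau)V)$. The limit holds for every algorithm, even one that knows the data distribution. It is attained by a soft mask that uses the covariance of the remaining data and one logged scalar per deleted sample. Consequently, the gap can be closed while skipping a constant fraction of the remaining data if and only if overfitting is benign. We also give a finite-sample law for forgetting sets of any size and content. For a single deletion from $n$ samples, storing $o(n^2)$ bits during training does not improve the limit, while $O(n^2)$ bits overcome it.

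## 1 Introduction

When samples must be deleted from a trained model, the reference is the *golden model*, retrained without them. Practical methods avoid retraining by editing the pretrained weights, using the forgetting data and a subset of the remaining data.

Ding et al. (2025) studied this procedure in overparameterized linear regression. They proved that naive fine-tuning (FT) fails to forget, and that masking restores the golden model's losses when the forgetting and remaining data have distinct features. For overlapping features, they compared two masks and argued that masks should be built from the remaining data. Their analysis concerns particular methods, which leaves a basic question:

*How close can any method get to the golden model if it reads only part of the remaining data?*

The answer depends on one number: the noise amplification $V$ that separates benign overfitting ($V=0$) from tempered overfitting ($0<V<\infty$). Our contributions are as follows.

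- **An Exact Limit for All Methods.** When a small random set is deleted, every unlearner that reads a fraction $\tau$ of the remaining data leaves at least the fraction
$$\rho_\tau=\frac{(1-\tau)V}{1+(1-\tau)V}\tag{1}$$
of the gap (Theorem 3.2). This value depends on neither the true parameter nor the noise level. It follows from a dimension-free, finite-sample law for arbitrary forgetting sets (Theorem 3.1).
- **An Optimal Mask.** A soft retention-based mask attains (1) (Theorem 4.1).
- **Equivalence with Benign Overfitting.** If $V=0$, a fine-tuning procedure that knows nothing about the distribution closes the gap from a vanishing fraction of the remaining data. If $V>0$, closing it requires almost all of them (Theorem 4.2 and Corollary 4.3).
- **Limits of Stored Statistics.** For a single deletion, (1) survives any $o(n^2)$-bit summary of the training set, and the order $n^2$ is sharp (Theorem 5.1).

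**Table 1.** Fraction of the gap left by the best unlearner, from (1). Naive FT leaves $1$ in every cell.

| Spectrum | $V$ | $\tau=0$ | $\tau=0.1$ | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|---|---|
| Benign | 0 | 0 | 0 | 0 | 0 |
| $\lambda_i=i^{-3/2}$, $d\gg n$ | 1/2 | 0.33 | 0.31 | 0.20 | 0.05 |
| Isotropic, $d=2n$ | 1 | 0.50 | 0.47 | 0.33 | 0.09 |
| $\lambda_i=i^{-4}$, $d\gg n$ | 3 | 0.75 | 0.73 | 0.60 | 0.23 |

### 1.1 Related Work

**Machine Unlearning Methods.** Fan et al. (2024), Foster et al. (2024) and Ding et al. (2025) select weights by saliency scores. Graves et al. (2021) log training updates and subtract those caused by deleted samples, and our algorithms use such a log. Basaran et al. (2025) replace the remaining data by surrogate data. Block et al. (2025) recover the minimum-norm golden model exactly from model gradients on all remaining samples.

**Machine Unlearning Theory.** Closest to our question, Xie et al. (2026) obtain minimax rates for least-squares unlearning from a subsample. Their rates hold up to constants and require the dimension to be small compared with the subsample. Cheng et al. (2026) and Radić et al. (2026) prove lower bounds by constructing datasets that look alike to the unlearner but have different retrained models. Radić et al. (2026) and Cherapanamjeri et al. (2025) also give memory lower bounds. Our results concern typical overparameterized data, and the upper and lower bounds agree in the constant.

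**Benign Overfitting.** The benign and tempered regimes were described by Bartlett et al. (2020) and Mallinar et al. (2022), and $1+V$ is the overfitting coefficient studied by Zhou et al. (2024). The formulas in our Lemma B.2 are known from ridgeless regression and sketching (Dereziński et al., 2020; Hastie et al., 2022; Han and Xu, 2023; Cheng and Montanari, 2024). We prove the version we need, with exponential tails and no condition number, by Gaussian comparison, as in Koehler et al. (2021) and Han and Xu (2023). The conditioning in Lemma B.4 is of Kac–Rice type (Maillard et al., 2020; Asgari et al., 2025).

**Notations.** For $A\succeq0$, write $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=u^\top Au$. Unmarked norms are Euclidean or spectral. $Q(A)$ projects orthogonally onto the complement of the column space $\operatorname{col}(A)$. A *standard* vector or matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change between occurrences.

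## 2 Machine Unlearning in Linear Models

The training set $D$ has $n$ samples, with features $X\in\mathbb R^{d\times n}$ and labels $y$. It consists of forgetting data $D_f$ and remaining data $D_r$. The unlearner reads a subset $D_t\subset D_r$ with fixed indices. The other $m=n_r-n_t\ge1$ remaining samples form the *unread* set $D_u$. Subscripts indicate the corresponding blocks, and $Q_r=Q(X_r)$, $Q_t=Q(X_t)$.

**Assumption 2.1.** The remaining samples are independent, with $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top w_*+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We allow $\sigma=0$, and require $\sigma^2+\|w_*\|_\Sigma^2>0$ and $\operatorname{rank}\Sigma>n$. The nonempty set $D_f$ is independent of $D_r$, and $X_f$ has full column rank.

The forgetting data are otherwise arbitrary. Since $\Sigma$ may be singular, both distinct and overlapping features are allowed. We speak of *random forgetting* when $D_f$ is also sampled independently from the distribution above.

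**Learning Procedure.** The pretrained model $w_o$ and the golden model $w_g$ are the minimum-norm interpolators of $D$ and $D_r$. Fine-tuning a model on a dataset returns the nearest interpolator of that dataset. Write
$$w_o=Xa,\qquad v=X_fa_f .$$
Gradient descent from zero produces $a_i$ as the sum of the step-size-weighted residuals of sample $i$, so it can be logged with one scalar per sample. Since $w_g=(I-Q_r)w_o$, the ideal correction is
$$\delta:=w_o-w_g=Q_rv.\tag{2}$$

An *unlearner* is any randomized map from $(w_o,D_f,a_f,D_t)$ to a model $\hat w$. It may depend on $\Sigma$, $w_*$ and $\sigma$, so it can generate unlimited fresh data. Its error is $\|\hat w-w_g\|_\Sigma^2$, the mean squared disagreement with the golden model on a new input. Naive FT returns $w_o$, so its error is the *gap*
$$\Delta=\|\delta\|_\Sigma^2 .$$

**Noise Amplification.** Define $\kappa>0$ and $V_n$ by
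$$H=\Sigma(\Sigma+\kappa I)^{-1},\qquad \operatorname{tr}H=n_r,\qquad V_n=\frac{\operatorname{tr}H^2}{n_r-\operatorname{tr}H^2}.$$
The standard formula for the variance of $w_g$ due to label noise is $\sigma^2V_n$. We call overfitting *benign* if $V_n\to0$. This is equivalent to the effective-rank conditions for vanishing variance of Bartlett et al. (2020); see Zhou et al. (2024, Corollary 1). Isotropic features give $V_n=n_r/(d-n_r)$. Eigenvalues $i^{-\alpha}$ with $\alpha>1$ and $d/n_r\to\infty$ give $V_n\to\alpha-1$.

**Assumption 2.2.** As $n_r\to\infty$, we have $n_t/n_r\to\tau\in[0,1)$ and $V_n\to V\in[0,\infty)$. Otherwise $d,\Sigma,w_*,\sigma$ may vary freely.

Assumption 2.1 is in force throughout. Assumption 2.2 is used only where stated.

## 3 Unread Data Leave a Gap That No Method Can Close

### 3.1 Arbitrary Forgetting Data

Let $R(w)=\sigma^2+\|w-w_*\|_\Sigma^2$ be the test risk. An unlearner that knows $w_*$ may remove part of the gap simply by moving toward it. We therefore use the adjusted gap
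$$\Gamma=\Delta-\frac{\langle\delta,w_*-w_o\rangle_\Sigma^2}{R(w_o)},$$
with $\Gamma=\Delta$ if $R(w_o)=0$. Put $\Sigma_t=Q_t\Sigma Q_t$, and define $\hat\mu>0$ and $\hat\rho<1$ by
$$\operatorname{tr}\Sigma_t(\Sigma_t+\hat\mu I)^{-1}=m,\qquad \hat\rho=\tfrac1m\operatorname{tr}\Sigma_t^2(\Sigma_t+\hat\mu I)^{-2}.$$
For the upper bound, let
$$Q'=Q([X_t,\;w_o-v]),\qquad \tilde\Sigma=\Sigma-\frac{\Sigma(w_*-w_o)(w_*-w_o)^\top\Sigma}{R(w_o)},$$
$$\hat w_{\rm opt}=w_o-\hat\mu\,(Q'\tilde\Sigma Q'+\hat\mu I)^{-1}Q'v .$$

**Theorem 3.1.** *Condition on $D_t,D_f$ and let $\varepsilon\in(0,1)$. Each of the following holds with probability at least $1-Cm\exp(-c(1-\hat\rho)^2\varepsilon^4m)$, where $c,C$ are absolute constants.*

1. *Any given unlearner satisfies $\|\hat w-w_g\|_\Sigma^2\ge(\hat\rho-\varepsilon)\Gamma$.*
2. *If $\sigma>0$, then $\|\hat w_{\rm opt}-w_g\|_\Sigma^2\le\big(\hat\rho+\varepsilon R(w_o)/\sigma^2\big)\Gamma$.*

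*Moreover, under Assumption 2.2, $\hat\rho\to\rho_\tau$ in probability.*

The factor $\hat\rho$ does not depend on the forgetting data. The size of $D_f$ and its overlap with $D_r$ affect $\Gamma$, but the share of $\Gamma$ that cannot be removed is a property of the remaining data alone. For example, let $\Sigma=I$ and let all labels be $x^\top w_*$. Then $w_*-w_o\perp\delta$, so $\Gamma=\Delta$ and $\hat\rho=m/(d-n_t)$ for every forgetting set.

The difficulty in the lower bound is that $w_o$ depends on every unread sample and is known to infinite precision. We compute the exact conditional law of the unread data, given information that determines $w_o$. It is a Gaussian law, modified in two directions and reweighted by a determinant. For every covariance, the normalized weight has $L^2$ norm at most $m$, which is too small to overcome exponential concentration. The proof is in Appendix B.2.

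### 3.2 Random Forgetting Data

For a small random deletion, moving toward $w_*$ does not help, and the bound applies to the whole gap.

**Theorem 3.2.** *Under Assumption 2.2 and random forgetting with $n_f=o(n_r)$, every unlearner satisfies*
$$\|\hat w-w_g\|_\Sigma^2\ge(\rho_\tau-o_P(1))\,\Delta .$$

Thus unlimited fresh data cannot replace the samples actually used in training. For eigenvalues $i^{-\alpha}$ and $\tau=0$, fresh data can remove at most a fraction $1/\alpha$ of the gap. If $V>0$, reaching error $\varepsilon\Delta$ requires $\tau\ge1-\varepsilon/((1-\varepsilon)V)$. The proof is in Appendix B.3.

## 4 A Soft Retention-Based Mask Attains the Limit

### 4.1 Known Covariance

For small forgetting sets, neither $w_*$ nor $\sigma$ is needed. Define
$$\hat w_{\rm mask}=w_o-\hat\mu\,(\Sigma_t+\hat\mu I)^{-1}Q_tv .$$

**Theorem 4.1.** *Under Assumption 2.2, for any forgetting data with $n_f=o(n_r)$,*
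$$\|\hat w_{\rm mask}-w_g\|_\Sigma^2=(\rho_\tau+o_P(1))\,\Delta .$$

Together, Theorems 3.2 and 4.1 show that (1) is the exact optimum.

The update has the form of a damped influence function (Koh and Liang, 2017), with the damping fixed by the spectrum and the sample size. When $D_t$ is empty, it removes the fraction $\kappa/(\lambda+\kappa)$ of $v$ along an eigenvector of $\Sigma$ with eigenvalue $\lambda$. Features exclusive to the forgetting data have $\lambda=0$ and are zeroed, as in Ding et al. (2025). Features heavily used by the remaining data are almost untouched. Between these extremes, the mask removes only part of the forgetting contribution. The proof is in Appendix B.4.

### 4.2 Unknown Covariance

In the benign regime, fine-tuning can replace knowledge of $\Sigma$. Fix $\beta\in(0,1)$ and an integer $L\ge1$ with $L\beta<1$. Take $L$ disjoint batches of $\lfloor\beta n_r\rfloor$ remaining samples. Set $w^{(0)}=w_o-v$, and obtain $w^{(j)}$ by fine-tuning $w^{(j-1)}$ on batch $j$. With $\mathcal T_L$ the Chebyshev polynomial, define
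$$p(x)=\frac{\beta x}{1-(1-\beta)x}\left(1-\frac{\mathcal T_L(2x-1)}{\mathcal T_L\big(\frac{1+\beta}{1-\beta}\big)}\right)=\sum_{j=1}^Lc_jx^j .$$
This is a polynomial because the second factor vanishes at the pole of the first. The output is
$$\hat w_{\rm FT}=w_o-\sum_{j=1}^Lc_j\,(w_o-w^{(j)}).$$

**Theorem 4.2.** *If $n_r\to\infty$ and $V_n\to0$, then for any forgetting data with $n_f=o(n_r)$,*
$$\|\hat w_{\rm FT}-w_g\|_\Sigma\le\big(2e^{-2L\sqrt\beta}+o_P(1)\big)\sqrt\Delta .$$

With $L=\lceil\beta^{-3/4}\rceil$, both the error and the fraction of data read vanish as $\beta\to0$. This gives the following equivalence.

**Corollary 4.3.** *Consider random forgetting with $n_r\to\infty$, $n_f=o(n_r)$ and $\sup_nV_n<\infty$. The following are equivalent.*

1. *Overfitting is benign.*
2. *Error $o_P(1)\Delta$ is achievable while reading $o(n_r)$ remaining samples.*
3. *Error $o_P(1)\Delta$ is achievable while reading at most $\tau n_r$ remaining samples, for some fixed $\tau<1$.*

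Both proofs are in Appendix B.5.

## 5 Rethinking Stored Statistics in Approximate Unlearning

Many masks use information about all of $D_r$ through a sum of per-sample scores evaluated at $w_o$. Such a sum can be stored for $D$ and corrected when a request arrives. The same is true of diagonal Fisher matrices and linear sketches of the Hessian. We now allow an arbitrary stored summary.

Let $D$ consist of $n$ independent samples from the distribution in Assumption 2.1. A summary $s(D)\in\{0,1\}^B$ is computed first. Then one index $f$ is drawn uniformly from outside $D_t$ and deleted. The unlearner receives $s(D)$ and $f$ along with its usual input.

**Theorem 5.1.** *Suppose Assumption 2.2 holds with $V>0$.*

1. *If $B=o(n^2)$, then every summary and unlearner satisfy $\|\hat w-w_g\|_\Sigma^2\ge(\rho_\tau-o_P(1))\Delta$.*
2. *For every $\varepsilon>0$, a summary of $C(\varepsilon,V)\,n^2$ bits allows error at most $\varepsilon\Delta$ with probability tending to one, without reading any remaining sample.*

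When $d=O(n)$, a saliency map or a Hessian approximation of rank $o(n/\log n)$, stored with $O(\log n)$ bits per entry, therefore cannot improve on the soft mask. The proof is in Appendix B.6.

## 6 Conclusion

We determined how closely an unlearner with partial access to the remaining data can match retraining in overparameterized Gaussian regression. For small random deletions, it can remove exactly a fraction $1/(1+(1-\tau)V)$ of the gap in the limit, and a soft retention-based mask does so. Under benign overfitting, almost none of the remaining data are needed. Under tempered overfitting, almost all of them are.

## References

- K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- U. Y. Basaran, S. M. Ahmed, A. Roy-Chowdhury, B. Guler. A certified unlearning approach without access to source data. *ICML*, 2025.
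- J. Block, A. Mokhtari, S. Shakkottai. Machine unlearning under overparameterization. arXiv:2505.22601, 2025.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.
- X. Cheng, I. Shomorony, H. Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003, 2026.
- Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. *COLT*, 2025.
- M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- M. Ding, R. Sharma, C. Chen, J. Xu, K. Ji. Understanding fine-tuning in approximate unlearning: A theoretical perspective. *TMLR*, 2025. arXiv:2410.03833.
- C. Fan et al. SalUn: Empowering machine unlearning via gradient-based weight saliency in both image classification and generation. *ICLR*, 2024.
- J. Foster, S. Schoepf, A. Brintrup. Fast machine unlearning without retraining through selective synaptic dampening. *AAAI*, 2024.
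- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- L. Graves, V. Nagisetty, V. Ganesh. Amnesiac machine learning. *AAAI*, 2021.
- Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
- P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.
- N. Mallinar et al. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *NeurIPS*, 2022.
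- L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- J. Xie, L. Zhang, S. Li. Efficient machine unlearning with minimax optimality. arXiv:2604.05669, 2026.
- L. Zhou, J. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*, 2024.

## Appendix A. Discussion

Our proofs require Gaussian remaining data and a linear model. They measure closeness to the golden model and give no privacy certificate. The algorithms use the logged coefficients $a_f$. The lower bounds hold with or without this log, but may not be tight without it. The asymptotic results assume bounded $V_n$, although Theorem 3.1 is informative whenever $(1-\hat\rho)^2m\gg\log m$. Theorem 5.1 covers one deletion and a set $D_t$ fixed in advance. We do not determine the optimal constant when $V>0$ and $\Sigma$ is unknown.

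## Appendix B. Proofs

### B.1 Useful Properties

**Property B.1** (Gordon, 1988; Thrampoulidis et al., 2015). Let $\mathcal K\subset\mathbb R^d$ and $\mathcal B\subset\mathbb R^m$ be compact, and let $Z\in\mathbb R^{d\times m}$, $g\in\mathbb R^m$, $h\in\mathbb R^d$ be independent and standard. Put
$$\Phi=\min_{u\in\mathcal K}\max_{b\in\mathcal B}u^\top Zb,\qquad \phi=\min_{u\in\mathcal K}\max_{b\in\mathcal B}\big(\|u\|g^\top b-\|b\|h^\top u\big).$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If both sets are convex, also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

Take $\mathcal B$ to be the unit ball and let $t\downarrow0$. For the convex cone $\mathcal C=\{u:\|g\|\|u\|\le h^\top u\}$, this gives
$$\begin{aligned}\mathbb P(\mathcal K\cap\ker Z^\top\ne\emptyset)&\le2\,\mathbb P(\mathcal K\cap\mathcal C\ne\emptyset),\\ \mathbb P(\mathcal K\cap\ker Z^\top=\emptyset)&\le2\,\mathbb P(\mathcal K\cap\mathcal C=\emptyset)\quad\text{for convex }\mathcal K.\end{aligned}\tag{3}$$

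In the next two statements, $H$, $m$ and $v$ are generic.

**Lemma B.2** (Random projections). *There are absolute constants $c_0,c,C$ with the following property. Let $\Lambda\succeq0$, $\mu>0$ and $H=\Lambda(\Lambda+\mu I)^{-1}$. Let $\rho\in[0,1)$, $\eta=1-\rho$, $\varepsilon\in(0,\frac12]$ and $\gamma=c_0\eta\varepsilon^2$. Suppose*
$$|\operatorname{tr}H-m|\le\gamma m,\qquad|\operatorname{tr}H^2-\rho m|\le\gamma m .$$
*Let $Y$ have $m$ independent $\mathcal N(0,\Lambda)$ columns. For fixed $v,\psi$, put $q=Q(Y)v$, $\bar q=(I-H)v$ and $\alpha=\|\bar q\|_\Lambda/\sqrt\eta$. With probability at least $1-Ce^{-c\gamma^2m}$,*
$$\big|\|q\|_\Lambda-\alpha\big|\le\varepsilon\alpha,\qquad |\langle\psi,q-\bar q\rangle_\Lambda|\le\varepsilon\alpha\|\psi\|_\Lambda,\qquad |v^\top(q-\bar q)|\le\varepsilon\|\bar q\|_\Lambda^2/\mu,\tag{4}$$
*and*
$$\min_{\zeta\in\mathbb R}\|q-\zeta\psi\|_\Lambda^2\ge(\rho-C\varepsilon)\|q\|_\Lambda^2,\qquad\|q-\bar q\|_\Lambda^2=(\rho+O(\varepsilon))\|q\|_\Lambda^2.\tag{5}$$

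*Proof.* The first part of (5) follows from (4), because $|\langle\psi,q\rangle_\Lambda|\le(\sqrt\eta+\varepsilon)\alpha\|\psi\|_\Lambda$. The second follows from (4) with $\psi=\bar q$ by expanding the square. It remains to prove (4).

Both $Q(Y)$ and $I-H$ act as the identity on $\ker\Lambda$. We may therefore assume $\Lambda\succ0$ and $v\ne0$, and rescale so that $\mu=\alpha=1$. Write $Y=\Lambda^{1/2}Z$ and $\bar u=\Lambda^{1/2}\bar q$, so $\|\bar u\|^2=\eta$. Let $\varphi$ be a unit vector parallel to $\Lambda^{1/2}\psi$. Completing the square gives
$$J(u):=\|\Lambda^{-1/2}u-v\|^2-v^\top Hv=\|u-\bar u\|_{H^{-1}}^2-\|u\|^2 .$$
The strictly convex quadratic $J$ is minimized over $\ker Z^\top$ at $\Lambda^{1/2}q$, with value $v^\top(\bar q-q)$.

*Step 1: the comparison problem.* Put $\hat h=h/\|g\|$, so that $\mathcal C=\{u:\|u\|\le\hat h^\top u\}$. Since $0\preceq H\preceq I$, Gaussian tail bounds and the Hanson–Wright inequality give, with probability at least $1-Ce^{-c\gamma^2m}$,
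$$\hat h^\top H\hat h=1+O(\gamma),\qquad\|H\hat h\|^2=\rho+O(\gamma),\qquad \hat h^\top\bar u,\ \hat h^\top H\bar u,\ \hat h^\top H\varphi=O(\gamma).$$
All implied constants are absolute. Work on this event, and put $u_0=\bar u+H\hat h$. Then $\|u_0\|$ and $\hat h^\top u_0$ both equal $1+O(\gamma)$, and $\|H\hat h\|\le1-\eta/2+O(\gamma)$.

*Step 2: growth near $u_0$.* Let $u=u_0+z\in\mathcal C$ with $\omega:=\|z\|_{H^{-1}}\le\frac12$. Set $t=\hat h^\top z$, $x=\|u\|-1$ and $s=t-x$. Membership in $\mathcal C$ gives $s\ge-O(\gamma)$, and expansion gives
$$J(u)=\omega^2+2s-x^2+O(\gamma).$$
We have $x^2\le\|z\|^2+O(\gamma)$. Since $|t+x|\le2$, we also have $x^2=t^2-s(t+x)\le t^2+2|s|$. Averaging these two bounds and using $2s-|s|\ge-O(\gamma)$ yields
$$J(u)\ge\omega^2-\tfrac12(\|z\|^2+t^2)-O(\gamma).$$
Separating the diagonal and off-diagonal blocks below,
$$\|z\|^2+t^2\le\left\|\begin{pmatrix}H&H\hat h\\ \hat h^\top H&\hat h^\top H\hat h\end{pmatrix}\right\|\omega^2\le\big(2-\eta/2+O(\gamma)\big)\omega^2 .$$
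Therefore
$$J(u)\ge\eta\omega^2/4-O(\gamma).\tag{6}$$

*Step 3: a feasible point.* Let $u_1=u_0+s_1H\hat h$ with $s_1=C_1\gamma/\eta$. Provided $s_1\le1$,
$$\hat h^\top u_1=1+s_1+O(\gamma),\qquad \|u_1\|\le1+s_1(1-\eta/2)+O(\gamma).$$
Thus $u_1\in\mathcal C$ for a large absolute constant $C_1$. Also $J(u_1)=\eta(2s_1+s_1^2)+O(\gamma)\le C_2\gamma$. Taking $c_0$ small ensures $s_1\le1$ and $\|u_1-u_0\|_{H^{-1}}<\varepsilon/2$.

*Step 4: transfer.* The set $\mathcal K_0=\{J\le C_2\gamma\}$ is compact and convex. For small $c_0$, (6) shows that $\mathcal K_0\cap\mathcal C$ contains no point with $\omega=\varepsilon/2$. This intersection is convex and contains $u_1$, so all its points have $\omega<\varepsilon/2$. They therefore satisfy
$$\big|\|u\|-1\big|<\varepsilon,\qquad|\varphi^\top(u-\bar u)|<\varepsilon,\qquad|J(u)|<\eta\varepsilon .$$
Let $\mathcal K_1\subset\mathcal K_0$ be the deterministic compact set on which one of these inequalities fails. By (3), with the required probability, $\ker Z^\top$ meets $\mathcal K_0$ and misses $\mathcal K_1$. The minimizer then lies in $\mathcal K_0\setminus\mathcal K_1$, which proves (4). ∎

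**Corollary B.3.** *Suppose $m\to\infty$, $\operatorname{tr}H=m+o(m)$ and $\operatorname{tr}H^2=\rho m+o(m)$ for a constant $\rho<1$. Uniformly over $v$ in a fixed subspace of dimension $o(m)$,*
$$\|q\|_\Lambda^2=(1/\eta+o_P(1))\|\bar q\|_\Lambda^2,\qquad\|q-\bar q\|_\Lambda^2=(\rho/\eta+o_P(1))\|\bar q\|_\Lambda^2 .$$

*Proof.* All three squared norms are quadratic forms in the component of $v$ in $\operatorname{col}(\Lambda)$, on which $v\mapsto\|\bar q\|_\Lambda$ is a Euclidean norm. The supremum of the absolute value of a quadratic form on a unit sphere is at most twice its maximum on a $\frac14$-net. Apply Lemma B.2 on such a net, of size $9^{o(m)}$, and take a union bound. ∎

We next describe what the pretrained model reveals about the unread data. Condition on the known samples $D_k=D_t\cup D_f$. Let $w_k$ be their minimum-norm interpolator and $Q_k=Q(X_k)$. Write $X_u=\Sigma^{1/2}Z$ with $Z$ standard, and define
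$$G=\Sigma^{1/2}Q_k\Sigma^{1/2},\qquad\theta=\Sigma^{1/2}(w_*-w_k),\qquad b=Za_u,\qquad e=\theta-Gb .$$
Then $\operatorname{rank}G\ge m+1$, $w_o=w_k+Q_k\Sigma^{1/2}b$ and $e=\Sigma^{1/2}(w_*-w_o)$. Also $X_ka_k=w_o-\Sigma^{1/2}b$. Hence $b$ determines the unlearner's entire input.

**Lemma B.4** (Conditional law of the unread data). *Suppose $\sigma>0$ or $\theta\ne0$. Let the columns of $O\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $a_u^\perp$. Let $\nu$ be the Gaussian law of*
$$\frac{b\,a_u^\top}{\|a_u\|^2}+N^{1/2}WO^\top,\qquad N=I-\frac{ee^\top}{\sigma^2+\|e\|^2},$$
*where $W\in\mathbb R^{d\times(m-1)}$ is standard. The conditional law $\pi$ of $Z$ given $(a_u,b)$ satisfies*
$$\frac{d\pi}{d\nu}\propto\det(Z^\top GZ),\qquad\Big\|\frac{d\pi}{d\nu}\Big\|_{L^2(\nu)}\le m .$$
*In particular, $\pi(E)\le m\,\nu(E)^{1/2}$ for every event $E$, and $\mathrm{KL}(\pi\|\nu)\le2\log m$.*

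*Proof.* Abbreviate $a=a_u$, and let $\xi$ be the noise vector on $D_u$. Interpolation of $D_u$ means that
$$\xi=Z^\top GZa-Z^\top\theta=-Z^\top e .$$
Almost surely $Z^\top GZ$ is invertible, $a\neq0$ and $Gb\neq0$. If $\sigma=0$, also $e\ne0$, because a fixed $\theta\neq0$ almost surely lies outside $\operatorname{col}(GZ)$.

First let $\sigma>0$. For fixed $Z$, the map $a\mapsto\xi$ is affine, with Jacobian $\det(Z^\top GZ)$. So $(Z,a)$ has density proportional to
$$\det(Z^\top GZ)\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac1{2\sigma^2}\|Z^\top e\|^2\Big).$$
For fixed $a$, change variables linearly from $Z$ to $(b,ZO)$. Given $(a,b)$, the vector $e$ is fixed, and the exponential factor is proportional to
$$\exp\Big(-\tfrac12\|ZO\|_F^2-\tfrac1{2\sigma^2}\|(ZO)^\top e\|^2\Big).$$
This is the density of independent centered Gaussian columns with covariance $(I+ee^\top/\sigma^2)^{-1}=N$. The formula for $\pi$ follows.

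For $\sigma=0$, keep $G,\theta$ fixed, write $\xi=\sigma\xi_0$ and let $\sigma\downarrow0$. Then $(a,b)$ converges almost surely. The law $\nu$ can be represented as $ba^\top/\|a\|^2+N^{1/2}Z'(I-aa^\top/\|a\|^2)$ with $Z'$ standard. This is continuous in $(a,b,\sigma)$ at the almost sure limit. The weight is a polynomial, and its mean is positive at the limit, as shown next. So $\pi$ is weakly continuous there, and bounded convergence extends the conditional law to $\sigma=0$.

For the norm bound, a Schur complement gives, under $\nu$,
$$\det(Z^\top GZ)=\frac{b^\top Gb}{\|a\|^2}\det(W^\top AW),\qquad A=N^{1/2}\Big(G-\frac{Gbb^\top G}{b^\top Gb}\Big)N^{1/2}.$$
The matrix $A\succeq0$ has rank at least $m-1$, so the mean is positive. In an eigenbasis of $A$, the Cauchy–Binet formula writes $\det(W^\top AW)$ as a nonnegative combination of squared maximal minors of a standard matrix. Each squared minor is distributed as a product of independent variables $\chi_1^2\cdots\chi_{m-1}^2$. Its second moment divided by its squared mean is
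$$\prod_{j=1}^{m-1}\frac{j+2}{j}=\frac{m(m+1)}2\le m^2 .$$
Minkowski's inequality gives the $L^2$ bound. The last two claims follow from the Cauchy–Schwarz and Jensen inequalities. ∎

Under random forgetting, we restrict to $\operatorname{col}(\Sigma)$ and rescale, so that $\Sigma\succ0$ and $\kappa=1$. In Lemma B.5 and Appendices B.3 and B.6, $Z$ denotes the full whitened design, $X=\Sigma^{1/2}Z$. We write
$$K=X^\top X,\qquad M=\Sigma ZK^{-1},\qquad T=\Sigma^{1/2}Q(X)\Sigma^{1/2},\qquad T_r=\Sigma^{1/2}Q_r\Sigma^{1/2}.$$

**Lemma B.5.** *In the setting of Theorem 3.2, with probability tending to one,*
$$\|T\|\le\|T_r\|\le C,\qquad\|K^{-1}\|\le C/n,\qquad\|M\|\le C/\sqrt n,$$
*where $C$ depends only on $V$.*

*Proof.* Let $\eta=1/(1+V)$. For standard $h$, the quantities $h^\top Hh$, $\|Hh\|^2$ and $h^\top H(I-H)h$ equal $n$, $(1-\eta)n$ and $\eta n$, up to $o_P(n)$.

On $\mathcal K=\{u:\|u\|=1,\ \|\Sigma^{-1/2}u\|\le\eta/8\}$, the identity $\Sigma(I-H)^2=H(I-H)$ gives
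$$h^\top u\le\|Hh\|+\tfrac\eta8\|\Sigma^{1/2}(I-H)h\|\le(1-3\eta/8+o_P(1))\sqrt n .$$
By Property B.1, $\|Z_r^\top u\|\ge\eta\sqrt n/4$ on $\mathcal K$ with probability tending to one. By homogeneity,
$$\|q\|_\Sigma\le C\big(\|q\|+\|X_r^\top q\|/\sqrt n\big)\quad\text{for all }q.\tag{7}$$
This bounds $\|T_r\|$, and $T\preceq T_r$.

Next let $\mathcal U=\{u:\|u\|\le1,\ \|\Sigma^{-1/2}u\|\le2\}$. Then $2\sigma_{\min}(X)\ge\min_{\|b\|=1}\max_{u\in\mathcal U}u^\top Zb$. With probability tending to one, $u_0=Hh/\sqrt{(1-\eta/2)n}$ lies in $\mathcal U$. The comparison value in Property B.1, applied to $Z^\top$, is then at least
$$h^\top u_0-\|g\|\ge(\eta/4-o_P(1))\sqrt n .$$
This bounds $\|K^{-1}\|$. Finally, apply (7) to $q=XK^{-1}b$ to bound $\|M\|$. ∎

### B.2 Proof of Theorem 3.1

We prove a stronger lower bound, which is needed later. For any randomized function $\psi$ of $(D_t,D_f,a_u,b)$, with the stated probability,
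$$\min_{\zeta\in\mathbb R}\|\delta-\zeta\psi\|_\Sigma^2\ge(\hat\rho-\varepsilon)\Gamma.\tag{8}$$
Part 1 follows with $\psi=w_o-\hat w$. Below we may replace $\varepsilon$ by a small constant multiple of itself.

**Reduction to a random projection.** Suppose $\sigma>0$ or $\theta\neq0$. Condition on $(a_u,b)$ and on the randomization, which fixes $\psi$, $v$, $Q'$ and $\tilde\Sigma=\Sigma^{1/2}N\Sigma^{1/2}$. Since $w_o-v=X_ta_t+\Sigma^{1/2}b$, we have $Q'=Q([X_t,\Sigma^{1/2}b])$. In the representation of Lemma B.4, (2) becomes
$$\delta=Q(Y)\,Q'v,\qquad Y=Q'\Sigma^{1/2}N^{1/2}W .$$
Under $\nu$, the $m-1$ columns of $Y$ are independent with covariance $\Lambda=Q'\tilde\Sigma Q'$. Note that $\|\delta\|_\Lambda^2=\Gamma$.

The matrix $\Sigma^{1/2}Q'\Sigma^{1/2}$ is a rank-one decrease of $\Sigma^{1/2}Q_t\Sigma^{1/2}$, and $\Lambda$ is a decrease of $Q'\Sigma Q'$ of rank at most one. By eigenvalue interlacing, replacing $\Sigma_t$ by $\Lambda$ changes each of the traces defining $\hat\mu$ and $\hat\rho$ by at most $2$. Lemma B.2 therefore applies under $\nu$, with $m-1$ samples and parameters $\hat\mu,\hat\rho$, whenever $\gamma(m-1)\ge3$. Otherwise the claimed probability bound is vacuous. Lemma B.4 transfers each conclusion to $\pi$, with failure probability at most $Cm\exp(-c(1-\hat\rho)^2\varepsilon^4m)$.

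**Lower bound.** Let $\psi'$ be a $\tilde\Sigma$-orthogonal projection of $\psi$ onto $\operatorname{col}(Q')$, a space that contains $\delta$. Since $\Sigma\succeq\tilde\Sigma$,
$$\|\delta-\zeta\psi\|_\Sigma\ge\|\delta-\zeta\psi\|_{\tilde\Sigma}\ge\|\delta-\zeta\psi'\|_\Lambda .$$
Now (5) gives (8). If $\sigma=0$ and $\theta=0$, then $a_u=0$, $b=0$ and $\Gamma=\Delta$. In that case the same argument applies without conditioning, with $Q_t$ and $\Sigma$ in place of $Q'$ and $\tilde\Sigma$.

**Upper bound.** The correction $w_o-\hat w_{\rm opt}$ is the vector $\bar q$ of Lemma B.2, and it lies in $\operatorname{col}(Q')$. On this space,
$$\|w\|_\Sigma^2=\|w\|_\Lambda^2+\ell(w)^2,\qquad\ell(w)=\langle w,w_*-w_o\rangle_\Sigma/\sqrt{R(w_o)} .$$
Since $N\succeq(\sigma^2/R(w_o))I$, we have $\ell(w)^2\le\|w\|_\Sigma^2\le(R(w_o)/\sigma^2)\|w\|_\Lambda^2$. Thus $\ell=\langle\psi_0,\cdot\rangle_\Lambda$ on this space, for a fixed $\psi_0$ with $\|\psi_0\|_\Lambda^2\le R(w_o)/\sigma^2$. Equations (4) and (5) give
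$$\|\delta-\bar q\|_\Sigma^2\le\big(\hat\rho+C\varepsilon+C\varepsilon^2R(w_o)/\sigma^2\big)\Gamma .$$
Part 2 follows because $R(w_o)\ge\sigma^2$.

**Limit of $\hat\rho$.** Only remaining data are involved, so we may assume $\Sigma\succ0$. Write $X_t=\Sigma^{1/2}Z_t$, $\tau_n=n_t/n_r$ and $\rho=V/(1+V)$. Define
$$\mu=\frac{\kappa}{1-\tau_n},\qquad S=\Sigma(\Sigma+\mu I)^{-1},\qquad S_t=S^{1/2}Q(S^{1/2}Z_t)S^{1/2}.$$
If $U$ is an orthonormal basis of $\ker Z_t^\top$, then every $A\succ0$ satisfies
$$A^{1/2}Q(A^{1/2}Z_t)A^{1/2}=U(U^\top A^{-1}U)^{-1}U^\top .$$
Apply this to $A=\Sigma$ and $A=S$, using $S^{-1}=I+\mu\Sigma^{-1}$. It shows that $S_t$ and $\Sigma_t(\Sigma_t+\mu I)^{-1}$ have the same eigenvalues. We claim that
$$\operatorname{tr}S_t=m+o_P(m),\qquad\operatorname{tr}S_t^2=\rho_\tau m+o_P(m).\tag{9}$$

If $\tau=0$, this follows from interlacing, since $S-S_t\succeq0$ has rank $n_t=o(n_r)$ and $(1-\tau_n)H\preceq S\preceq H$.

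If $\tau>0$, put $\mu'=(1-\tau_n)/\tau_n$. Then $S(S+\mu'I)^{-1}=\tau_nH$ has trace $n_t$, and its square has trace $(\tau\rho+o(1))n_t$. Apply (4) with covariance $S$, parameter $\mu'$, $n_t$ samples and the vector $S^{1/2}z$, where $z$ is independent and standard. This gives
$$z^\top S_tz=(1-\tau)z^\top Hz+o_P(n_r),\qquad\|S_tz\|^2=\frac{(1-\tau)^2}{1-\tau\rho}\|Hz\|^2+o_P(n_r).$$
Since $0\preceq S_t\preceq H\preceq I$, each quadratic form here has conditional variance at most $2n_r$. We may therefore replace each by its trace. As $(1-\tau)\rho/(1-\tau\rho)=\rho_\tau$, (9) follows.

Finally, let $p_i(s)=\lambda_i/(\lambda_i+\mu e^s)$, where $\lambda_i$ are the eigenvalues of $\Sigma_t$. The derivative of $\sum_ip_i$ is $-\sum_ip_i(1-p_i)$. By (9), it equals $-(1-\rho_\tau+o_P(1))m$ at $s=0$, and it changes by a factor of at most $e^{2|s|}$. Hence $\log(\hat\mu/\mu)=o_P(1)$. Each $p_i$ changes by a factor of at most $e^{|s|}$, so $\hat\rho\to\rho_\tau$ in probability. ∎

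### B.3 Proof of Theorem 3.2

The case $V=0$ is trivial. For $V>0$, by Theorem 3.1 it suffices to show that $\Gamma=(1-o_P(1))\Delta$.

Let $r=y_f-X_f^\top w_g$. Given $D_r$, its entries are independent $\mathcal N(0,R(w_g))$, and $R(w_g)>0$ almost surely. The vector $\delta\in\operatorname{col}(X)$ interpolates the labels $0$ on $D_r$ and $r$ on $D_f$. Hence
$$\Sigma^{1/2}\delta=M_fr=T_rZ_fa_f,\tag{10}$$
where $M_f$ consists of the forgetting columns of $M$. Lemma B.5 gives $\Delta=O_P(n_f/n)R(w_g)$. By the triangle inequality, $R(w_o)=(1+o_P(1))R(w_g)$.

Corollary B.3, applied to $X_r$ and the subspace $\operatorname{col}(X_f)$, gives $\Delta\ge(1-o_P(1))\|HZ_fa_f\|^2$. Since $V>0$, we have $\operatorname{tr}H^2\ge cn$. The Hanson–Wright inequality on a net of size $9^{n_f}$ then gives $Z_f^\top H^2Z_f\succeq cnI$ with probability tending to one. Thus $\|a_f\|^2=O_P(1/n)\Delta$.

Put $e_g=\Sigma^{1/2}(w_*-w_g)$. The vector $T_re_g$ is independent of $Z_f$, and its squared norm is $O_P(1)R(w_g)$. By (10),
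$$\langle\delta,w_*-w_g\rangle_\Sigma^2\le\|a_f\|^2\,\|Z_f^\top T_re_g\|^2=O_P(n_f/n)\,\Delta\,R(w_g).$$
Since $\langle\delta,w_*-w_o\rangle_\Sigma=\langle\delta,w_*-w_g\rangle_\Sigma-\Delta$, we conclude that $\Delta-\Gamma=O_P(n_f/n)\Delta$. ∎

### B.4 Proof of Theorem 4.1

Condition on $D_t,D_f$. By (2), $\delta=Q(Q_tX_u)\,Q_tv$, and the $m$ columns of $Q_tX_u$ are independent $\mathcal N(0,\Sigma_t)$. Although $Q_tv$ depends on $D_u$, it lies in the fixed subspace $\operatorname{col}(Q_tX_f)$, of dimension $o(m)$. Since $\hat\rho\to\rho_\tau$ in probability, Corollary B.3 applies with $\Lambda=\Sigma_t$, $q=\delta$ and $\bar q=w_o-\hat w_{\rm mask}$. Both vectors lie in $\operatorname{col}(Q_t)$, where the $\Sigma$- and $\Sigma_t$-seminorms agree. Comparing the two estimates of the corollary proves the theorem. ∎

### B.5 Proofs of Theorem 4.2 and Corollary 4.3

Let $Q_j$ project onto the complement of the features of batch $j$. Since $w_o$ interpolates every batch,
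$$q_j:=w_o-w^{(j)}=Q_j\cdots Q_1v .$$
Put $H_b=\Sigma(\Sigma+\kappa\beta^{-1}I)^{-1}$ and $A=I-H_b$. An eigenvalue $x$ of $H$ corresponds to the eigenvalue $x'=\beta x/(1-(1-\beta)x)$ of $H_b$. We have $x'\le x$ and $0\le x'-\beta x\le x^2$. Since $V_n\to0$,
$$\operatorname{tr}H_b=\beta n_r+o(n_r),\qquad\operatorname{tr}H_b^2=o(n_r).$$

The subspace $Q_{j-1}\cdots Q_1\operatorname{col}(X_f)$ is independent of batch $j$. Corollary B.3 with $\rho=0$ gives $\|q_j-Aq_{j-1}\|_\Sigma=o_P(1)\|Aq_{j-1}\|_\Sigma$. Since $A$ is a contraction in the $\Sigma$-seminorm, induction yields
$$\|q_j-A^jv\|_\Sigma=o_P(1)\|Av\|_\Sigma,\qquad1\le j\le L .$$
Let $\bar q=(I-H)v$. Then $\|Av\|_\Sigma\le\beta^{-1}\|\bar q\|_\Sigma$. Corollary B.3, applied to all of $X_r$, also gives $\|\delta-\bar q\|_\Sigma=o_P(1)\|\bar q\|_\Sigma$.

Finally, $I-H=\beta A(I-(1-\beta)A)^{-1}$. We have $|\mathcal T_L(2x-1)|\le1$ on $[0,1]$, and
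$$\mathcal T_L\Big(\frac{1+\beta}{1-\beta}\Big)\ge\frac12\Big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)^L\ge\frac12e^{2L\sqrt\beta}.$$
Hence $\|p(A)v-\bar q\|_\Sigma\le2e^{-2L\sqrt\beta}\|\bar q\|_\Sigma$. Since $\hat w_{\rm FT}-w_g=\delta-\sum_jc_jq_j$, the triangle inequality proves Theorem 4.2.

For Corollary 4.3, (1) implies (2) by taking $L=\lceil\beta^{-3/4}\rceil$ and letting $\beta\to0$ sufficiently slowly. Clearly (2) implies (3). If (1) fails, pass to a subsequence on which $V_n\to V>0$ and $n_t/n_r$ converges. Theorem 3.2 then rules out (3). ∎

### B.6 Proof of Theorem 5.1

Let $z_f$ be column $f$ of $Z$. Then $M_f=T_rz_f/(z_f^\top T_rz_f)$. Applying (4) to $X_r$ and the vector $x_f$ gives
$$z_f^\top T_rz_f=(1+o_P(1))\,n,\qquad\|M_f\|^2=(V+o_P(1))/n .\tag{11}$$
By (10), $\Sigma^{1/2}\delta$ is almost surely a nonzero multiple of $M_f$.

**Lower bound.** We construct a nearby dataset for which the summary carries no extra information.

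Choose an integer $\ell=o(n)$ with $\ell n/(B+\log n)\to\infty$. Partition the indices outside $D_t$ into blocks of size between $\ell$ and $2\ell$, and condition on the block $F$ containing $f$. Apply Lemma B.4 with known samples $D_t\cup D_F$. Let $Z_u$ denote the other columns of $Z$, and put $\mathcal H=(D_t,D_F,a_u,b)$. Since $y_u=X_u^\top w_o$, the pair $(\mathcal H,Z_u)$ determines $D$.

Let $\pi_s$ be the law of $Z_u$ given $\mathcal H$ and the summary $s$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\pi_s\|\nu)=\mathbb E\,\mathrm{KL}(\pi\|\nu)+I(Z_u;s\mid\mathcal H)\le2\log n+B\log2 .$$
For a Gaussian law $\nu$ with covariance at most $I$, the inequality of Talagrand (1996) states that $W_2^2(\pi',\nu)\le2\,\mathrm{KL}(\pi'\|\nu)$ for every law $\pi'$. Here $W_2$ is the quadratic Wasserstein distance. Apply it to $\pi_s$ and to $\pi$, and couple these two laws optimally given $(\mathcal H,s)$. We obtain $\tilde Z_u$, whose law given $(\mathcal H,s)$ is $\pi$, with
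$$\mathbb E\|Z_u-\tilde Z_u\|_F^2\le C(B+\log n).$$
The dataset $\tilde D$ determined by $(\mathcal H,\tilde Z_u)$ has the same law as $D$ and the same $w_o$ and $a$. It is conditionally independent of $s$ given $\mathcal H$. Tildes now denote quantities computed from $\tilde D$.

Using $\tilde Z^\top\tilde M=I$, $T=(I-MZ^\top)\Sigma$ and $TZ=0$, we have
$$M-\tilde M=M(I-Z^\top\tilde M)-(I-MZ^\top)\tilde M=M(\tilde Z-Z)^\top\tilde M-T(\tilde Z-Z)\tilde K^{-1}.$$
Lemma B.5, applied to both datasets, gives $\|M-\tilde M\|_F^2=O_P((B+\log n)/n^2)$. The index $f$ is uniform on $F$ and independent of this construction. By Markov's inequality and (11),
$$\|M_f-\tilde M_f\|^2=O_P\Big(\frac{B+\log n}{\ell n^2}\Big)=o_P(1)\,\|M_f\|^2.\tag{12}$$

The correction $\psi=w_o-\hat w$ depends only on $(\mathcal H,s,f)$ and independent randomness. Relative to $\tilde D$, it is therefore a randomized function of $(\mathcal H,f)$. Apply (8) to $\tilde D$, treating $D_t$ and the samples in $F\setminus\{f\}$ as read. Their fraction still tends to $\tau$, and $\tilde\Gamma=(1-o_P(1))\tilde\Delta$ by Appendix B.3. Thus
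$$\min_\zeta\|\tilde M_f-\zeta\Sigma^{1/2}\psi\|^2\ge(\rho_\tau-o_P(1))\|\tilde M_f\|^2 .$$
Distance to a subspace is $1$-Lipschitz, so (12) gives the same bound for $M_f$. Since $\Sigma^{1/2}\delta$ is a multiple of $M_f$, part 1 follows.

**Upper bound.** Fix $\lambda_0\in(0,1)$, and let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda_0$. Each contributes at least $\lambda_0/2$ to $\operatorname{tr}H$, so $\operatorname{rank}\Pi\le2n/\lambda_0$. On the event of Lemma B.5,
$$\|(I-\Pi)M\|\le\sqrt{\lambda_0}\,\|XK^{-1}\|\le C\sqrt{\lambda_0/n}.$$
For each $i$, store the point $\hat M_i$ nearest to $\Pi M_i$ in a fixed $\sqrt{\lambda_0/n}$-net of the ball of radius $C/\sqrt n$ in $\operatorname{col}(\Pi)$. This takes $O(n^2\lambda_0^{-1}\log(C/\lambda_0))$ bits in total. Output
$$\hat w=w_o-n\,a_f\,\Sigma^{-1/2}\hat M_f .$$
By (10) and (11), $\Sigma^{1/2}\delta=(1+o_P(1))\,n\,a_fM_f$, and $\|\hat M_f-M_f\|^2\le C\lambda_0\|M_f\|^2$ with probability tending to one. Choosing $\lambda_0$ small in terms of $\varepsilon$ and $V$ proves part 2. ∎
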